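\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{exam}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathrm T}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\pp}{\prec_{\mathbb P}}
\newcommand{\vb}{\mathbf v}
\newcommand{\ub}{\mathbf u}
\newcommand{\eb}{\mathbf e}
\newcommand{\cb}{\mathbf c}
\newcommand{\CI}{\mathcal I}
\newcommand{\CQ}{\mathcal Q}

\title{Spiked sample covariance matrices with multiple bulk components
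and fewer than four moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We obtain limits and convergence rates for the outliers, the extremal non-outlier eigenvalues and the outlier eigenvectors of spiked sample covariance matrices with several bulk components, allowing an infinite fourth moment. Between two bulk components the critical tail exponent is $2+2/d$, where the integer $d$ is determined by the principal submatrices of $\Sigma(\Sigma-\omega)^{-1}$. Every $d\ge1$ occurs. When $d\ge2$, the edge rate $n^{-2/3}$ persists down to the tail exponent $10/3$, and this exponent is optimal.
\end{abstract}

\section{Introduction}

Principal component analysis in high dimensions is commonly studied through the spiked model of Johnstone \cite{J}, in which finitely many population eigenvalues are moved away from the rest. A spike beyond a critical value produces an outlier in the sample spectrum \cite{BBP}. For an identity background, optimal convergence rates were found in \cite{BKYY}.

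For a general background $\Sigma$ the sample spectrum may have several bulk components, and outliers may lie between them. Using the local laws of \cite{KY}, Ding \cite[Theorem 3.2]{D} showed that a spike at distance $\Delta$ from its critical value gives an outlier within $n^{-1/2+\epsilon}\Delta^{1/2}$ of its classical location. He also showed that the extremal non-outlier eigenvalues lie within $n^{-2/3+\epsilon}$ of the edge of their component. These results require moments of high order.

Other results for a general background need less, but to our knowledge they stop at the tail exponent four \cite{BS,BY,DY,JB,WQ}. At the top of the spectrum this is unavoidable, since heavier tails send the largest eigenvalues to infinity \cite{ABP}. For $\Sigma=I$, on the other hand, the smallest eigenvalue tolerates much heavier tails \cite{Tik,BLX}. In this paper we study the gaps between bulk components. The answer there depends on the eigenvectors of $\Sigma$, and it may change from one point of a gap to another. Our contributions are as follows.

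(i). We locate the outliers and the extremal non-outlier eigenvalues, with explicit rates, for tail exponents $\alpha\in(2,4]$. A tail $o(t^{-2-2/d})$ suffices if the principal submatrices of $\Sigma(\Sigma-\omega)^{-1}$ of order less than $d$ are positive definite. Here $\omega$ is the spike or its critical value. For $d=1$ this condition is empty, and we recover the rates of \cite{D} under the tail $o(t^{-4})$.

(ii). We show that the tail condition is necessary when many disjoint principal submatrices of order $d$ have a negative eigenvalue. Each of $4,3,8/3,5/2,\dots$ is the exact threshold for some population. Our rate at the edges, $n^{-2/3}+n^{1-\alpha/2}$, cannot be improved for $\alpha<10/3$.

(iii). We obtain the limits and rates of the outlier eigenvectors under the same tail conditions.

Since the tails are polynomial, our estimates hold with probability tending to one, rather than with the overwhelming probability of \cite{D}. We do not treat the non-outlier eigenvectors.

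Section \ref{sec:model} defines the model. Section \ref{sec:main} contains the results and examples, and Section \ref{sec:stat} a statistical remark. Section \ref{sec:prelim} develops the tools. The eigenvalues and eigenvectors are treated in Sections \ref{sec:values} and \ref{sec:vectors}. Section \ref{sec:flow} proves the underlying isotropic law.

\section{The deformed Marchenko--Pastur law and the model}\label{sec:model}

Fix $\tau\in(0,1/2]$ and let $\tau\le p/n\le\tau^{-1}$. The sample size $n$ runs through the integers, or through an increasing sequence with bounded consecutive ratios. Everything not called fixed may depend on $n$. Positive constants $c,C$ depend only on fixed parameters, and $A\asymp B$ means $cB\le A\le CB$.

We write $\av A=n^{-1}\Tr A$, and $A_{RS}$ for the submatrix with rows $R$ and columns $S$. The numbers of positive and negative eigenvalues of a symmetric matrix are $n_\pm(A)$. The Euclidean norm of a vector is $|y|$ and its $\ell^\alpha$ norm is $\|y\|_\alpha$. Scalars are identified with multiples of the identity, and matrix errors are in operator norm.

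\subsection{Gaps of the deformed Marchenko--Pastur law}

Let $\Sigma=\sum_{i=1}^p\sigma_i\vb_i\vb_i^\T$, with orthonormal $\vb_i$, and assume
\begin{equation}\label{eq:Sigma}
0<\sigma_i\le\tau^{-1},\qquad \#\{i:\sigma_i\ge\tau\}\ge\tau p .
\end{equation}
For $\omega\notin\operatorname{spec}\Sigma$ put
\begin{equation}\label{eq:psi}
K(\omega)=\Sigma(\Sigma-\omega)^{-1},\qquad \psi(\omega)=\omega\bigl(1-\av{K(\omega)}\bigr).
\end{equation}
Since $(\omega K)'=K^2$, we have $\psi'=1-\av{K^2}$. In the notation of \cite{D}, $\psi(\omega)=f(-1/\omega)$. If $J$ is a maximal interval on which $\psi'>0$, then $\psi(J)$ is a gap in the support of the deformed Marchenko--Pastur law \cite{SC}.

\begin{defn}
Such an interval $J=(\omega_-,\omega_+)$, with $\omega_+\le\infty$, is a \emph{regular gap} if $\omega_-$, $\psi(\omega_-)$, $\omega_+-\omega_-$ and $\operatorname{dist}(J,\operatorname{spec}\Sigma)$ are all at least $\tau$.
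\end{defn}

Under the edge regularity assumed in \cite{D,KY}, the gap above each bulk component is regular after decreasing $\tau$. We need no assumption on the other gaps or on the density in the bulk.

\begin{lem}\label{lem:psi}
Let $J$ be a regular gap and fix $C_0$. The finite endpoints of $J$ are bounded, and $|\psi''|\asymp1$ at each of them. For $\omega\in\bar J$ with $\omega\le C_0$, the functions $K$, $\psi$ and their derivatives of each fixed order are bounded, and
\[
\psi(\omega)/\omega\asymp1,\qquad \psi'(\omega)\asymp\operatorname{dist}(\omega,\partial J).
\]
\end{lem}

\begin{proof}
At a finite endpoint $\av{K^2}=1$, so the endpoint is bounded. The upper bounds follow from $\operatorname{dist}(J,\operatorname{spec}\Sigma)\ge\tau$, and $\psi\ge\tau$ on $J$. By \eqref{eq:Sigma}, $\psi'''=-6n^{-1}\sum_i\sigma_i^2(\sigma_i-\omega)^{-4}\le-c$ on bounded parts of $J$. Hence $\psi'(\omega)\ge c(\omega-\omega_-)(\omega'-\omega)$, where $\omega'=\omega_+$ if this is finite and $\omega'=\max\{C_0,\omega_-\}+1$ otherwise. This gives the lower bounds.
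\end{proof}

\subsection{The model and the assumptions}

Let $X=(x_{ik})$ be a $p\times n$ matrix with independent real entries. For a fixed $\alpha\in(2,4]$ we assume
\begin{equation}\label{eq:tail}
\E x_{ik}=0,\qquad \E x_{ik}^2=\frac1n,\qquad
T_n(t):=\max_{i,k}\PP(|\sqrt n\,x_{ik}|>t)\le\tau^{-1}t^{-\alpha}\quad(t>0).
\end{equation}
Fix $r$, let $|\CI|\le r$, and let $\tS=\sum_i\ts_i\vb_i\vb_i^\T$, where
\begin{equation}\label{eq:spikes}
\ts_i=\sigma_i\quad(i\notin\CI),\qquad \sigma_i,\ts_i\in[\tau,\tau^{-1}]\quad(i\in\CI).
\end{equation}
We label the indices so that $\ts_1\ge\dots\ge\ts_p$, and put $\ts_0=\infty$. The sample covariance matrices are
\[
\CQ=\Sigma^{1/2}XX^\T\Sigma^{1/2},\qquad \widetilde\CQ=\tS^{1/2}XX^\T\tS^{1/2}.
\]
The eigenvalues of $\widetilde\CQ$ are $\mu_1\ge\dots\ge\mu_p$, with unit eigenvectors $\ub_1,\dots,\ub_p$.

\begin{assu}\label{assu:main}
Conditions \eqref{eq:Sigma}, \eqref{eq:tail} and \eqref{eq:spikes} hold, and $J$ is a regular gap.
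\end{assu}

For a fixed integer $d\ge1$ we consider one condition on the tails and two conditions on a point $\omega\in\bar J$.
\begin{itemize}
\item[$(\mathrm T_d)$] $n^{1+1/d}\,T_n(\eta\sqrt n)\to0$ for every fixed $\eta>0$.
\item[$(\mathrm P_d)$] $K(\omega)_{SS}\ge\tau$ for every index set $S$ with $1\le|S|<d$.
\item[$(\mathrm N_d)$] There are at least $\tau n$ disjoint sets $S$ of size $d$ with $\lambda_{\min}(K(\omega)_{SS})\le-\tau$.
\end{itemize}
Condition $(\mathrm T_d)$ is automatic if $\alpha>2+2/d$. If the $\sqrt n\,x_{ik}$ are copies of a fixed variable $\xi$, it says that $t^{2+2/d}\PP(|\xi|>t)\to0$. Condition $(\mathrm P_1)$ always holds. By Lemma \ref{lem:psi}, $(\mathrm P_d)$ and $(\mathrm N_d)$ persist, with $\tau/2$ for $\tau$, in a neighbourhood of $\omega$ of fixed size. We use this without further comment.

\section{Main results and examples}\label{sec:main}

\subsection{Main results}

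\begin{defn}
We write $A\pp B$ if $\PP(|A|>n^\epsilon B)\to0$ for every fixed $\epsilon>0$.
\end{defn}

Let $j_0=\#\{i:\sigma_i>\omega_-\}$ and fix $\varpi\ge r$. Throughout this section $j\in\{1,\dots,p\}$ satisfies $|j-j_0|\le\varpi$. Define
\[
\omega_j=\text{the point of $\bar J$ nearest to $\ts_j$},\qquad
\Delta_j=\psi'(\omega_j),\qquad
\Upsilon=\max_{i\in\CI}\|\vb_i\|_\alpha^2\le1,
\]
with $\Upsilon=0$ if there are no spikes. If $\ts_j\in J$, then $\psi(\omega_j)$ is the classical location of the outlier, and $\Delta_j$ is comparable to the distance from $\ts_j$ to $\partial J$. Otherwise $\psi(\omega_j)$ is an edge and $\Delta_j=0$.

\begin{thm}\label{thm:values}
Suppose that Assumption \ref{assu:main} and $(\mathrm T_d)$ hold, and that $(\mathrm P_d)$ holds at $\omega_j$. Then
\begin{equation}\label{eq:main}
|\mu_j-\psi(\omega_j)|\pp n^{-2/3}+n^{-1/2}\Delta_j^{1/2}+n^{1-\alpha/2}+n^{2/\alpha-1}\Upsilon\Delta_j .
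\end{equation}
\end{thm}

If $J$ is the gap above the $k$th component, then $\mu_{j_0+i}$ is the eigenvalue $\mu_{k,i}$ of \cite{D}. The first two terms of \eqref{eq:main} are the rates of \cite[Theorem 3.2]{D}, and they dominate when $\alpha=4$. If the spikes are delocalized, meaning $\|\vb_i\|_\infty\le n^{-1/2+o(1)}$ for $i\in\CI$, the last term is at most $n^{1-\alpha/2+o(1)}$. In that case the first two terms dominate for all $\alpha\ge10/3$.

The next theorem shows that the tail condition and the third term are sharp. We make no such claim for the last term.

\begin{thm}\label{thm:sharp}
Suppose that Assumption \ref{assu:main} holds.

(i). Let the $\sqrt n\,x_{ik}$ be copies of a fixed variable $\xi$. Suppose that $(\mathrm N_d)$ holds at $\omega_j$ and that $\omega_j+\tau\le\min\{\omega_+,\ts_{j-1}\}$. If $(\mathrm T_d)$ fails, then $\limsup_n\PP(\mu_j>\psi(\omega_j)+c)>0$ for some $c>0$. Consequently, if $(\mathrm P_d)$ also holds at $\omega_j$, then
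\[
\mu_j-\psi(\omega_j)\to0\ \text{in probability}
\quad\Longleftrightarrow\quad
\lim_{t\to\infty}t^{2+2/d}\,\PP(|\xi|>t)=0 .
\]

(ii). Suppose that $2+2/d\le\alpha<10/3$, that $\Delta_j=0$, and that $(\mathrm P_d)$ holds at $\omega_j$. For every $\epsilon>0$ there are i.i.d.\ entries, with a law depending on $n$, which satisfy \eqref{eq:tail} and $(\mathrm T_d)$ and for which $\PP(\psi(\omega_j)-\mu_j\ge n^{1-\alpha/2-\epsilon})\to1$.
\end{thm}

Part (i) concerns the eigenvalue with label $j$. It does not exclude that another eigenvalue lies near $\psi(\omega_j)$.

For the eigenvectors, define
\begin{equation}\label{eq:Theta}
\Delta_*=n^{-1/3}+n^{(2-\alpha)/4},\qquad
\Theta(\Delta)=(n\Delta)^{-1/2}+n^{1-\alpha/2}\Delta^{-1}+n^{2/\alpha-1}\Upsilon .
\end{equation}
Since $\alpha\le4$, we have $\Theta(\Delta)\le2\Delta_*$ whenever $\Delta\ge\Delta_*$. Let $\nu_{ij}=|\ts_i-\ts_j|$ for $i\ne j$, and $\nu_{jj}=\min_{i\in\CI\setminus\{j\}}\nu_{ij}$.

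\begin{thm}\label{thm:vectors}
Under the assumptions of Theorem \ref{thm:values}, suppose that $\Delta_j\ge n^\epsilon\Delta_*$ for a fixed $\epsilon>0$. Then for $i\in\CI$,
\[
\Bigl|(\ub_j\cdot\vb_i)^2-\delta_{ij}\frac{\ts_j\psi'(\ts_j)}{\psi(\ts_j)}\Bigr|
\pp\delta_{ij}\Theta(\Delta_j)+\frac{\Delta_j\Theta(\Delta_j)^2}{\nu_{ij}^2}.
\]
\end{thm}

For $\alpha=4$ the right side is of order $\delta_{ij}(n\Delta_j)^{-1/2}+n^{-1}\nu_{ij}^{-2}$, as in \cite[Theorem 3.3]{D}.

We now compare these results with earlier work. Exact separation \cite{BS} and the limits of outliers in all gaps \cite{BY} are known under a finite fourth moment, without rates. The central limit theorem of \cite{JB} for separated spikes assumes the tail $o(t^{-4})$. Ding and Yang \cite[Theorem 3.6]{DY} treat the rightmost edge of the more general separable model. They assume a bounded fourth moment and $|x_{ik}|\le\phi_n\le n^{-c}$, and have the additional errors $\phi_n\Delta_j$ and $\phi_n^2$. The recent local laws of \cite{WQ} also assume a bounded fourth moment.

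Below four moments, the closest work is that of Bao, Lee and Xu \cite{BLX} on the smallest eigenvalue for $\Sigma=I$. For symmetric entries with power tails they find its limiting law, including a shift of order $n^{1-\alpha/2}$ that matters when $\alpha\le10/3$. We borrow their idea of deleting the rows and the columns that contain large entries. In an interior gap the two deletions need not give the same eigenvalue count, and $(\mathrm P_d)$ is what makes them agree. A different staircase of transitions, for sample correlation matrices, appears in \cite{LLLXZ}.

\subsection{Examples}

\begin{exam}[One spectrum, three thresholds]
We take the two variance clusters of \cite[Example 3.8]{D}. Let $p=n/2$ and $\Sigma=\frac{19}2+\frac{17}2U$, where $U$ is symmetric and orthogonal with trace zero. The eigenvalues of $\Sigma$ are $18$ and $1$. Raise one eigenvalue from $1$ to $4$. Then
\[
\psi'(4)>0,\qquad \psi(4)=\tfrac{64}{21},\qquad K(4)=\tfrac{10}{21}+\tfrac{17}{21}U .
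\]
For copies of a fixed $\xi$ satisfying \eqref{eq:tail}, consider the convergence $\mu_{p/2+1}\to64/21$ in probability.
\begin{itemize}
\item If $U$ is diagonal, it holds if and only if $t^4\PP(|\xi|>t)\to0$.
\item If $U$ is a direct sum of blocks $\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$, it holds if and only if $t^3\PP(|\xi|>t)\to0$.
\item If $\max_{i,l}|U_{il}|\to0$, as for normalized Sylvester--Hadamard matrices, it holds for every $\alpha>2$.
\end{itemize}
\end{exam}

\begin{exam}[Every $d$ occurs]
Let $d\ge2$ and $p=n/8$. Let $\Sigma$ be a direct sum of $d\times d$ blocks $4d-(4d-1)\mathbf 1\mathbf 1^\T/d$, and raise one eigenvalue from $1$ to $2d$. The eigenvalues of $K(2d)$ are $2$ and $-1/(2d-1)$, so $\psi'(2d)\ge1/2$. A principal submatrix of order $m$ within a block has smallest eigenvalue $2-\frac md(2+\frac1{2d-1})$. This is positive for $m<d$ and negative for $m=d$. The critical exponent is therefore $2+2/d$.
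\end{exam}

\begin{exam}[An interior BBP transition]
Let $p=n/2$ and $\Sigma=18-17\Pi$, where $\Pi$ is a projection of rank $p/5$ with $\max_{i,l}|\Pi_{il}-\delta_{il}/5|\to0$. There is a regular gap $J$ containing $3$. On $\bar J$, the inequality $\av{K^2}\le1$ gives $\av K\ge0.4-\sqrt{0.1}>0$. Thus $(\mathrm P_d)$ holds on all of $\bar J$, for every $d$ and large $n$. For delocalized spikes, the rates of \cite{D} hold across the transition at the top of the lower component whenever $\alpha\ge10/3$.
\end{exam}

\section{A remark on statistical applications}\label{sec:stat}

Suppose that $K(\omega)$ has constant diagonal, as it does for circulant $\Sigma$. By \eqref{eq:psi}, $(\mathrm P_2)$ then amounts to $\psi(\omega)\le(1-c)\omega$. So the tail $o(t^{-3})$ suffices for every spike in $J$ whose sample eigenvalue is biased downwards by a fixed factor. If such a spike is delocalized and $\Delta_j\asymp1$, and $\psi$ is known, then $\psi^{-1}(\mu_j)$ estimates $\ts_j$ with error $\pp n^{-1/2}$. No truncation of the data is needed.

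\section{Preliminaries}\label{sec:prelim}

\subsection{An isotropic law on the real axis}

We first consider entries that are uniformly small but may have a large fourth moment. The following proposition is proved in Section \ref{sec:flow}.

\begin{prop}\label{prop:flow}
Fix $\tau,\epsilon,\eta\in(0,1)$, $\alpha\in(2,4]$, $r\ge0$ and a sequence $\phi_n\to0$. Let $p\le n/\tau$ and $\rho\ge1/n$. Let $x_1,\dots,x_n\in\mathbb R^p$ have jointly independent entries with
\[
\E x_{ik}=0,\qquad |n\E x_{ik}^2-1|\le\rho,\qquad n\E|x_{ik}|^\alpha\le\rho,\qquad |x_{ik}|\le\phi_n .
\]
Let $P$ be a deterministic invertible symmetric matrix with $\|P\|\le\tau^{-1}$, and let $s\in[\tau,\tau^{-1}]$. Assume
\[
|s(1+\av P)-1|\le\rho,\qquad \Delta:=1-s^2\av{P^2}\ge n^\epsilon(n^{-1/3}+\rho^{1/2}).
\]
Let $w_1,\dots,w_r$ be deterministic vectors of length at most one, and let
\[
n^\epsilon\Bigl((n\Delta)^{-1/2}+\rho\Delta^{-1}+\rho^{2/\alpha}\max_m\|Pw_m\|_\alpha^2\Bigr)\le\theta\le1 .
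\]
Then with probability $1-o(1)$, uniformly in these data, $H=P^{-1}+\sum_kx_kx_k^\T-s$ is invertible, has the same inertia as $P$, and satisfies for all indices
\[
|w_m^\T(H^{-1}-P)w_{m'}|\le\theta,\qquad |(H^{-1}-P)_{il}|\le\eta,\qquad |H^{-1}\eb_i|^2\le C/\Delta .
\]
\end{prop}

\subsection{The large entries}\label{sec:large}

We use a resampling as in \cite{ALY,BLX}. Choose $\phi_n\to0$ with $\phi_n\ge1/\log n$. Under $(\mathrm T_d)$, let it decay so slowly that $n^{1+1/d}T_n(\phi_n\sqrt n)\to0$. Call $(i,k)$ \emph{marked} if $|x_{ik}|>\phi_n$. Let $R$ and $\mathcal C$ be the sets of rows and columns containing a mark.

Replace each marked entry by an independent sample from the law of $x_{ik}$ conditioned on $|x_{ik}|\le\phi_n$. The resulting matrix $X^\circ$ has independent entries. It is independent of the marks and of the marked values. Put $\rho=n^{1-\alpha/2}(\log n)^5$. Integrating the tail bound \eqref{eq:tail} gives, uniformly in $i,k$,
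\begin{equation}\label{eq:resample}
n\,\PP\bigl((i,k)\text{ is marked}\bigr)+n|\E x^\circ_{ik}|+|n\Var x^\circ_{ik}-1|+n\E|x^\circ_{ik}|^\alpha=o(\rho).
\end{equation}
In particular $\|\E X^\circ\|\le\rho$, and $|R|+|\mathcal C|\le n\rho$ with probability $1-o(1)$. The events $\{i\in R\}$ are independent, and under $(\mathrm T_d)$
\begin{equation}\label{eq:sparse}
n\varrho^d\to0,\qquad\text{where }\varrho:=\max_i\PP(i\in R).
\end{equation}
The proof of Theorem \ref{thm:values} uses \eqref{eq:tail} and $(\mathrm T_d)$ only through \eqref{eq:resample} and \eqref{eq:sparse}.

\begin{lem}\label{lem:restrict}
Suppose that $K=K(\omega)$ has bounded norm and satisfies $(\mathrm P_d)$, and that \eqref{eq:sparse} holds. Then $K_{RR}\ge\tau/2$ with probability $1-o(1)$. (The inequality is vacuous if $R$ is empty.)
\end{lem}

\begin{proof}
Let $\Gamma_t$ be the graph joining $i\ne l$ when $|K_{il}|>t$. Its degrees are at most $Ct^{-2}$, so it has at most $C_mnt^{-2m}$ connected sets of size $m$. Put $t_0=\tau/(4d)$ and $t_1=(\log n)^{-2}$. By \eqref{eq:sparse}, with probability $1-o(1)$ the set $R$ contains no connected $d$-set of $\Gamma_{t_0}$ and no connected $(d+1)$-set of $\Gamma_{t_1}$. For $d=1$ this means that $R$ is empty.

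On this event each component $S$ of $R$ in $\Gamma_{t_1}$ has at most $d$ elements. If it has exactly $d$, it splits into two nonempty parts whose cross entries are at most $t_0$ in modulus. In both cases $K_{SS}\ge3\tau/4$. Let $B$ consist of the off-diagonal entries of $K$ of modulus at most $t_1$. Then $(K-B)_{RR}$ is block diagonal and is at least $3\tau/4-dt_1$.

It remains to show $\E\|B_{RR}\|\to0$, which we do by a standard decoupling argument; compare \cite{Tr08}. The rows of $B$ have bounded length, and the row sum bound for $K-B$ gives $\|B\|\le C/t_1$. Since $B$ has zero diagonal, $B_{RR}$ is four times the average of $B_{R\cap A,R\setminus A}$, padded by zeros, over all subsets $A$. For each $A$ the two index sets are independent.

The matrix Chernoff bound \cite[Theorem 5.1.1]{Tr15} states that $\E\|\sum Z_l\|\le2\|\sum\E Z_l\|+L\log p$ for independent $p\times p$ matrices with $0\le Z_l\le L$. Apply it first to the outer products of the columns, given $R\cap A$. Then apply it to the diagonal matrices $\mathbf 1_{i\in R}\diag(B_{il}^2)_l$. This gives
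\[
\E\|B_{R\cap A,R\setminus A}\|^2\le2\varrho\|B\|^2+\log p\;\E\max_l\sum_{i\in R}B_{il}^2
\le C\varrho t_1^{-2}+(C\varrho+t_1^2\log p)\log p\to0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sandwich}
Let $H_-\le H$ and $H_{R^cR^c}\le H_+$ be symmetric matrices. Suppose that $H_\pm$ are invertible and $n_-(H_-)=n_-(H_+)$. Then $H$ is invertible, $n_-(H)=n_-(H_-)$, and
\[
H_+^{-1}\oplus0\le H^{-1}\le H_-^{-1}.
\]
\end{lem}

\begin{proof}
By the min-max principle, the number of negative eigenvalues is nondecreasing along the sequence $H_+,H_{R^cR^c},H,H_-$. So is the number of nonpositive eigenvalues. Hence all these numbers agree, and all four matrices are invertible. The Schur complement of $H_{R^cR^c}$ in $H$ is then positive definite, which gives $H^{-1}\ge(H_{R^cR^c})^{-1}\oplus0$.

Finally, if $A\le B$ are invertible with equal inertia, then every matrix on the segment between them is invertible. Differentiating the inverse along this segment gives $B^{-1}\le A^{-1}$.
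\end{proof}

For $z>0$ define
\[
H(z)=XX^\T-z\Sigma^{-1}=\Sigma^{-1/2}(\CQ-z)\Sigma^{-1/2}.
\]
Call a bounded deterministic sequence $\omega\in J$ \emph{admissible} if $(\mathrm P_d)$ holds at $\omega$ and $\psi'(\omega)\ge n^\epsilon\Delta_*$ for some fixed $\epsilon>0$.

\begin{prop}\label{prop:iso}
Suppose that Assumption \ref{assu:main} and $(\mathrm T_d)$ hold. Let $\omega$ be admissible and $z=\psi(\omega)$. With probability $1-o(1)$, $z$ is not an eigenvalue of $\CQ$, and exactly $j_0$ eigenvalues of $\CQ$ exceed $z$. If the columns of $V$ are a bounded number of the vectors $\vb_i$, then
\[
\bigl\|V^\T\bigl(zH(z)^{-1}-\omega K(\omega)\bigr)V\bigr\|\pp\Theta(\psi'(\omega)),
\]
where $\Upsilon$ in \eqref{eq:Theta} is computed from the columns of $V$.
\end{prop}

\begin{proof}
Put $s=z/\omega$ and $P=K(\omega)/s$. By \eqref{eq:psi},
\begin{equation}\label{eq:P}
H(z)=P^{-1}+XX^\T-s,\qquad s(1+\av P)=1,\qquad 1-s^2\av{P^2}=\psi'(\omega),
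\end{equation}
and $n_+(P)=j_0$. Condition on the marks. By Lemma \ref{lem:restrict} and Markov's inequality, we may assume that $P_{RR}\ge c$, that $|R|+|\mathcal C|\le n\rho$, and that $|\vb_R|^2\le\rho$ for each column $\vb$ of $V$.

Let $\bar X=X^\circ-\E X^\circ$, with columns $\bar x_k$, and set
\begin{align}
H_-&=P^{-1}+(1-\rho)\sum_{k\notin\mathcal C}\bar x_k\bar x_k^\T-(s+\rho),\label{eq:Hminus}\\
H_+&=\bigl(P^{-1}+(1+\rho)\bar X\bar X^\T-(s-2\rho)\bigr)_{R^cR^c}.\notag
\end{align}
The matrices $X$ and $X^\circ$ agree outside the rows $R$, and also outside the columns $\mathcal C$. Using $\pm(AB^\T+BA^\T)\le\rho AA^\T+\rho^{-1}BB^\T$ and $\|\E X^\circ\|\le\rho$, we obtain
\begin{equation}\label{eq:order}
H_-+\sum_{k\in\mathcal C}x_kx_k^\T\le H(z),\qquad H(z)_{R^cR^c}\le H_+ .
\end{equation}

Since $P_{RR}$ is invertible, so is $(P^{-1})_{R^cR^c}$. Call its inverse $P_+$. The Schur complement of this block in $P^{-1}$ is $(P_{RR})^{-1}>0$, so
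\[
n_-(P_+)=n_-(P),\qquad P_+\oplus0=P-P_{\cdot R}(P_{RR})^{-1}P_{R\cdot}.
\]
The last term has bounded norm and rank at most $n\rho$. Hence $\av{P_+}=\av P+O(\rho)$ and $\av{P_+^2}=\av{P^2}+O(\rho)$. The columns $\vb,\vb'$ of $V$ are eigenvectors of $P$, so
\[
|(P_+\oplus0-P)\vb|^2\le C\rho,\qquad |\vb^\T(P_+\oplus0-P)\vb'|\le C\rho .
\]
In particular $\|P_+\vb_{R^c}\|_\alpha^2\le C(\Upsilon+\rho)$.

Proposition \ref{prop:flow}, with $C\rho$ in place of $\rho$, therefore applies to $H_+$ with the vectors $\vb_{R^c}$. It also applies to $H_-$, with $n-|\mathcal C|$ in place of $n$. In both cases we can take $\theta=n^{\epsilon'}\Theta(\psi'(\omega))$ for any small fixed $\epsilon'>0$. Thus, with probability $1-o(1)$, the matrices $H_\pm$ are invertible with $n_-(H_\pm)=n_-(P)$, and both $V^\T H_-^{-1}V$ and $V^\T(H_+^{-1}\oplus0)V$ equal $V^\T PV+O(\theta)$. Lemma \ref{lem:sandwich} completes the proof.
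\end{proof}

\subsection{Perturbation analysis}

We use the usual reduction to a matrix of bounded size, as in \cite{BY,BKYY}. Let $V=(\vb_i)_{i\in\CI}$, $\Lambda=\diag(\sigma_i)_{i\in\CI}$ and $\widetilde\Lambda=\diag(\ts_i)_{i\in\CI}$. Define
\[
W=X^\T(\Sigma-V\Lambda V^\T)X,\qquad M(z)=V^\T X(z-W)^{-1}X^\T V .
\]

\begin{lem}\label{lem:count}
In the setting of Proposition \ref{prop:iso}, fix $\epsilon'>0$ and let $\theta=n^{\epsilon'}\Theta(\psi'(\omega))$. With probability $1-o(1)$, $z\notin\operatorname{spec}W$, exactly $\#\{i\notin\CI:\sigma_i>\omega\}$ eigenvalues of $W$ exceed $z$, $\|M(z)-\omega^{-1}\|\le\theta$, and
\begin{equation}\label{eq:count}
\#\{i:\ts_i>\omega+\theta\}\le\#\{i:\mu_i>z\}\le\#\{i:\ts_i>\omega-\theta\}.
\end{equation}
\end{lem}

\begin{proof}
The matrix $\omega V^\T KV=(\omega^{-1}-\Lambda^{-1})^{-1}$ and its inverse are bounded. By Proposition \ref{prop:iso}, with probability $1-o(1)$ the matrix $zV^\T H(z)^{-1}V$ is invertible, with inverse $\omega^{-1}-\Lambda^{-1}+o(\min\{\theta,1\})$.

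Write $H(z)/z$ in the basis $(\vb_i)$. Its block indexed by $\CI^c$ is then invertible. This means that $z\notin\operatorname{spec}W$, and the block has as many positive eigenvalues as $W$ has eigenvalues above $z$. By the Woodbury identity its Schur complement is $M(z)-\Lambda^{-1}$. This proves the estimate on $M(z)$. Additivity of inertia gives the count for $W$.

Replacing $\Sigma$ by $\tS$ leaves the block unchanged and turns the Schur complement into $M(z)-\widetilde\Lambda^{-1}$. Hence
\[
\#\{i:\mu_i>z\}=\#\{i\notin\CI:\sigma_i>\omega\}+n_+\bigl(M(z)-\widetilde\Lambda^{-1}\bigr),
\]
and Weyl's inequality yields \eqref{eq:count}.
\end{proof}

\section{Proofs of Theorems \ref{thm:values} and \ref{thm:sharp}}\label{sec:values}

\subsection{Proof of Theorem \ref{thm:values}}

We first show that there are eigenvalues close to each edge.

\begin{lem}\label{lem:edge}
Suppose that Assumption \ref{assu:main} and $(\mathrm T_d)$ hold, and that $(\mathrm P_d)$ holds at a finite endpoint $\omega_*$ of $J$. Fix $r'$ and a small $\epsilon>0$. With probability $1-o(1)$, at least $r'$ eigenvalues of $\CQ$ lie within $n^{3\epsilon}\Delta_*^2$ of $E_*=\psi(\omega_*)$.
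\end{lem}

\begin{proof}
Put $t=n^\epsilon\Delta_*=o(1)$. For $l=1,2,3$ let $\zeta_l\in J$ be at distance $lt$ from $\omega_*$. Then
\[
z_l:=\psi(\zeta_l)=E_*+\tfrac12\psi''(\omega_*)l^2t^2+O(t^3).
\]
Choose $r'$ vectors $\vb_i$ with $\sigma_i\ge\tau$. For a unit vector $\vb$ in their span, let $F(z)=\vb^\T H(z)^{-1}\vb$ and $F_0(\omega)=\omega\,\vb^\T K(\omega)\vb/\psi(\omega)$. By Proposition \ref{prop:iso}, with probability $1-o(1)$ we have $F(z_l)=F_0(\zeta_l)+o(t)$ for all such $\vb$ simultaneously. Moreover $F_0'(\omega_*)=|K(\omega_*)\vb|^2/E_*\asymp1$. Therefore
\begin{equation}\label{eq:ratio}
\frac{F(z_2)-F(z_1)}{z_2-z_1}\bigg/\frac{F(z_3)-F(z_2)}{z_3-z_2}=\frac53+o(1).
\end{equation}
Suppose that fewer than $r'$ eigenvalues lie within $n^\epsilon t^2$ of $E_*$. Choose $\vb$ so that $\Sigma^{1/2}\vb$ is orthogonal to their eigenvectors. Then $F(z)=\sum_mc_m/(\lambda_m-z)$ with $c_m\ge0$ and $|\lambda_m-E_*|\ge n^\epsilon t^2$. Both difference quotients equal $(1+o(1))\sum_mc_m(\lambda_m-E_*)^{-2}$, which contradicts \eqref{eq:ratio}.
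\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
Fix a small $\epsilon>0$. All statements below hold with probability $1-o(1)$.

Suppose first that $\Delta_j\ge n^{3\epsilon}\Delta_*$, so that $\omega_j=\ts_j$. The points $\omega^\pm=\omega_j\pm n^{2\epsilon}\Theta(\Delta_j)$ are admissible, and $\psi'\asymp\Delta_j$ between them. Applying \eqref{eq:count} at both points, with $\epsilon'=\epsilon$, gives
\begin{equation}\label{eq:trap}
\psi(\omega^-)<\mu_j\le\psi(\omega^+).
\end{equation}
Hence $|\mu_j-\psi(\omega_j)|\le Cn^{2\epsilon}\Delta_j\Theta(\Delta_j)$. The product $\Delta_j\Theta(\Delta_j)$ is the sum of the last three terms of \eqref{eq:main}.

Suppose next that $\Delta_j<n^{3\epsilon}\Delta_*$. Then $\omega_j$ lies within $Cn^{3\epsilon}\Delta_*$ of an endpoint $\omega_*$. Put $t=n^{4\epsilon}\Delta_*$, $\kappa=n^{3\epsilon}\Delta_*^2$ and $r'=\varpi+r+1$. Since $X^\T(\tS-\Sigma)X$ has rank at most $r$, the numbers of eigenvalues of $\CQ$ and $\widetilde\CQ$ above a positive level differ by at most $r$.

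If $\omega_*=\omega_-$, then \eqref{eq:count} gives $\mu_j\le\psi(\omega_-+t)\le E_*+Ct^2$. The matrix $\CQ$ has $j_0$ eigenvalues above $\psi(\omega_-+t)>E_*+\kappa$. By Lemma \ref{lem:edge} it has at least $r'$ more in $[E_*-\kappa,E_*+\kappa]$. As $j_0+r'-r\ge j$, it follows that $\mu_j\ge E_*-\kappa$.

If $\omega_*=\omega_+$, then \eqref{eq:count} gives $\mu_j>\psi(\omega_+-t)\ge E_*-Ct^2$. Exactly $j_0$ eigenvalues of $\CQ$ exceed $\psi(\omega_+-t)<E_*-\kappa$, and at least $r'$ of them are at most $E_*+\kappa$. As $j_0-r'+r<j$, it follows that $\mu_j\le E_*+\kappa$.

In both cases $|\mu_j-\psi(\omega_j)|\le Ct^2\le Cn^{8\epsilon}(n^{-2/3}+n^{1-\alpha/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}[Proof of (i)]
We show that $d$ large entries push one more eigenvalue above $\psi(\omega_j)$. Let $\omega=\omega_j+c_1$ for a small constant $c_1$. Put $z=\psi(\omega)$, $s=z/\omega$ and $\widetilde P=s^{-1}\tS(\tS-\omega)^{-1}$. Then $\psi'(\omega)\asymp1$ and $z\ge\psi(\omega_j)+c$. Since $\ts_j\le\omega_j$, the matrix $\widetilde P$ is bounded and $n_+(\widetilde P)=j-1$.

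The difference $\widetilde P-K(\omega)/s$ has bounded norm and rank, hence bounded Hilbert--Schmidt norm. After discarding a bounded number of the sets in $(\mathrm N_d)$, we are left with a family $\mathcal S$ of at least $\tau n/2$ disjoint $d$-sets such that $\lambda_{\min}(\widetilde P_{SS})\le-2c_2<0$.

Resample with $\phi_n=1/\log n$, and define $H_-$ by \eqref{eq:Hminus} with $\widetilde P$ for $P$. The two scalar identities in \eqref{eq:P} hold for $\widetilde P$ up to $O(1/n)$. So Proposition \ref{prop:flow} applies conditionally on the marks and the marked values, provided $|\mathcal C|\le n\rho$. With conditional probability $1-o(1)$, the matrix $G=H_-^{-1}$ exists and satisfies
\begin{equation}\label{eq:necG}
n_+(H_-)=j-1,\qquad \max_i|G\eb_i|\le C,\qquad \lambda_{\min}(G_{SS})\le-c_2\quad(S\in\mathcal S).
\end{equation}

Fix a large $L$. Say that column $k$ \emph{hits} row $i$ if $|x_{ik}|>L$ and the column contains no other mark. This has probability $\pi=(1+o(1))\PP(|\xi|>L\sqrt n)=o(1/n)$. Since $(\mathrm T_d)$ fails and the tail is monotone, $n(n\pi)^d\ge c_L>0$ along a subsequence.

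Let $Z$ count the sets in $\mathcal S$ all of whose rows are hit. Columns are independent and each hits at most one row. Hence
\[
\E Z=(1+o(1))|\mathcal S|(n\pi)^d,\qquad \E Z^2\le\E Z+|\mathcal S|^2(n\pi)^{2d}.
\]
Thus $\PP(Z>0)\ge(\E Z)^2/\E Z^2$ is bounded below along the subsequence.

Condition on marks and marked values with $Z>0$ and $|\mathcal C|\le n\rho$. Choose $S\in\mathcal S$ and columns $k(i)$ hitting the rows $i\in S$, and let $Y$ be the $p\times d$ matrix of these columns. Condition also on the columns outside $\mathcal C$, and assume \eqref{eq:necG}. Take a unit vector $w$ supported on $S$ with $w^\T Gw\le-c_2$, and put $\cb=(w_i/x_{ik(i)})_{i\in S}$.

Then $|\cb|\le1/L$ and $Y\cb=w+y$, where $y$ is linear in the unmarked entries of $Y$. By \eqref{eq:resample}, $\E yy^\T\le C/(nL^2)$. By \eqref{eq:necG}, $|Gw|\le C$ and $\av{|G|}\le C$. Therefore $\E|2w^\T Gy+y^\T Gy|\le C(n^{-1/2}+L^{-2})$. For large $L$, with conditional probability at least $1/2$,
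\[
\cb^\T(1+Y^\T GY)\cb\le L^{-2}-c_2+2w^\T Gy+y^\T Gy<0 .
\]
Computing the inertia of $\bigl(\begin{smallmatrix}H_-&Y\\Y^\T&-1\end{smallmatrix}\bigr)$ in two ways gives
\[
n_+(H_-+YY^\T)=n_+(H_-)+n_-(1+Y^\T GY)\ge j .
\]
As in \eqref{eq:order}, $XX^\T-z\tS^{-1}\ge H_-+YY^\T$. Hence $\mu_j>z$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $\alpha'\in(\alpha,10/3)$. Let $\sqrt n\,x_{ik}$ be symmetric, with modulus $n^{\alpha'/(2\alpha)}$ with probability $n^{-\alpha'/2}$, and with modulus $\varsigma$ otherwise. Choose $\varsigma$ so that the variance is one. Then $\E|\sqrt n\,x_{ik}|^\alpha\le2$, condition $(\mathrm T_d)$ holds, and $1-\varsigma^2\asymp n^{\alpha'/\alpha-\alpha'/2}$.

The resampled version of $X/\varsigma$ has entries $\pm n^{-1/2}$. So $X/\varsigma$ satisfies \eqref{eq:resample} with $\alpha'$ in place of $\alpha$, as well as \eqref{eq:sparse}. The proof of Theorem \ref{thm:values} gives $|\mu_j/\varsigma^2-\psi(\omega_j)|\pp n^{1-\alpha'/2}$. This is smaller than $1-\varsigma^2$ by a power of $n$. Hence $\psi(\omega_j)-\mu_j\asymp n^{\alpha'/\alpha-\alpha'/2}$ with probability $1-o(1)$. Now take $\alpha'$ close to $\alpha$.
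\end{proof}

\section{Proof of Theorem \ref{thm:vectors}}\label{sec:vectors}

Write $\Delta=\Delta_j$ and $\Theta=\Theta(\Delta)$, and fix a small $\epsilon'<\epsilon/10$. All statements below hold with probability $1-o(1)$. We first extend the estimate on $M$ to an interval, together with its derivative.

For a small constant $c_1$ the points $\omega_j\pm2c_1\Delta$ are admissible. Let $z_\pm$ be their images under $\psi$, so that $z_+-z_-\asymp\Delta^2$. By Lemma \ref{lem:count}, $W$ has no eigenvalue in $[z_-,z_+]$, and $\|M(z_-)-M(z_+)\|\le C\Delta$. Writing $M(z)=\sum_lb_lb_l^\T/(z-\lambda_l)$, we obtain
\[
0\le\sum_l\frac{b_lb_l^\T}{(z_+-\lambda_l)(z_--\lambda_l)}\le\frac C\Delta .
\]
Let $|\omega-\omega_j|\le c_1\Delta$ and $z=\psi(\omega)$. Then $|z-\lambda_l|\ge c\max_\pm|z_\pm-\lambda_l|\ge c\Delta^2$, so $\|M^{(m)}(z)\|\le C_m\Delta^{1-2m}$ for $m\ge1$. Also $|\psi^{(m)}(\omega)|\le C_m\Delta^{2-m}$ for $m\ge1$. By the chain rule, $\mathcal E(\omega):=M(\psi(\omega))-\omega^{-1}$ satisfies $\|\mathcal E^{(m)}\|\le C_m\Delta^{1-m}$.

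Fix $m\ge1/\epsilon'$ and apply Lemma \ref{lem:count} at $m$ equally spaced points of $I=[\omega_j-n^{-\epsilon'}\Delta,\omega_j+n^{-\epsilon'}\Delta]$. Lagrange interpolation at these points has remainder $O(n^{-m\epsilon'}\Delta)$ for $\mathcal E$ and $O(n^{-(m-1)\epsilon'})$ for $\mathcal E'$. With $\theta=n^{2\epsilon'}\Theta$, it follows that
\begin{equation}\label{eq:unif}
\sup_I\|\mathcal E\|\le C\theta,\qquad \sup_I\|\mathcal E'\|\le C\theta/\Delta .
\end{equation}
By \eqref{eq:trap} with $\epsilon'$ for $\epsilon$, we have $\mu_j=\psi(\hat\omega)$ with $|\hat\omega-\omega_j|\le\theta$. In particular $\hat\omega\in I$.

The unit vector $y=\mu_j^{-1/2}X^\T\tS^{1/2}\ub_j$ is an eigenvector of $W+X^\T V\widetilde\Lambda V^\T X$. Put
\[
\cb=\widetilde\Lambda V^\T Xy=\mu_j^{1/2}\widetilde\Lambda^{1/2}V^\T\ub_j .
\]
Then $y=(\mu_j-W)^{-1}X^\T V\cb$, and hence
\[
\bigl(M(\mu_j)-\widetilde\Lambda^{-1}\bigr)\cb=0,\qquad -\cb^\T M'(\mu_j)\cb=1 .
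\]
By \eqref{eq:unif}, the second identity gives $|\cb|^2=\ts_j^2\Delta+O(\theta)$. The first gives $|\cb_i|\le C\theta|\cb|/\nu_{ij}$ for $i\ne j$. Therefore
\[
\cb_i^2\le C\Delta\theta^2\nu_{ij}^{-2}\quad(i\ne j),\qquad
\cb_j^2=\ts_j^2\Delta+O\bigl(\theta+\Delta\theta^2\nu_{jj}^{-2}\bigr).
\]
Since $(\ub_j\cdot\vb_i)^2=\cb_i^2/(\mu_j\ts_i)$, the theorem follows. \qed

\section{Proof of Proposition \ref{prop:flow}}\label{sec:flow}

We add the columns one at a time and subtract $s/n$ at each step, so that the inverse is nearly a martingale. This scheme is related to the barrier method \cite{BSS,CT}, to the martingale interpolation of \cite{CM}, and to the method of characteristics as used in \cite{AH}. Here the matrix is indefinite and the spectral parameter is real. We control the inverse through finitely many of its traces.

\subsection{Estimates for one column}

Call a family of random variables $Y$ \emph{negligible} if, for all fixed $\eta,A>0$, we have $\PP(|Y|>\eta)\le n^{-A}$ uniformly for large $n$. Put $\varphi(t)=\min\{|t|,t^2\}$.

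\begin{lem}\label{lem:mart}
For fixed $c,\eta,A>0$ there is $\eta'\in(0,1]$ with the following property. For large $n$ and every finite adapted integrable sequence $(Y_k)$,
\[
\PP\Bigl(\max_k\Bigl|\sum_{l\le k}Y_l\Bigr|>\eta,\ \ \max_k|Y_k|\le\eta',\ \
\sum_k\bigl(|\E_{k-1}Y_k|+\E_{k-1}\varphi(Y_k)\bigr)\le n^{-c}\Bigr)\le n^{-A}.
\]
\end{lem}

\begin{proof}
Let $Y_k'=Y_k\mathbf 1(|Y_k|\le\eta')$. Then $Y_k'^2\le\varphi(Y_k)$ and $|Y_k-Y_k'|\le\varphi(Y_k)/\eta'$. On the event in question, the martingale $\sum(Y_k'-\E_{k-1}Y_k')$ exceeds $\eta/2$ in modulus, while its predictable variation is at most $n^{-c}$.

By Freedman's inequality \cite{F}, a martingale with increments bounded by $b$ reaches the level $t$ with predictable variation at most $v$ with probability at most $(\mathrm ev/(bt))^{t/b}$. Our event thus has probability at most $2(\mathrm en^{-c}/(\eta\eta'))^{\eta/(4\eta')}$. Take $\eta'$ small.
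\end{proof}

Let $x=(x_i)$ now denote a single column, and let $\Omega=\E xx^\T=\diag(s_i)$. We have $\rho\le n^{-2\epsilon}$ and $\E x_i^4\le\rho/n$, so the fourth cumulants satisfy $|\kappa_i|\le C\rho/n$. For symmetric $A,A'$,
\begin{equation}\label{eq:cov}
\operatorname{Cov}(x^\T Ax,x^\T A'x)=2\Tr(\Omega A\Omega A')+\sum_i\kappa_iA_{ii}A'_{ii}.
\end{equation}

\begin{lem}\label{lem:column}
Let $y,y'$ be deterministic vectors. Let $B$ be a deterministic symmetric matrix with entries bounded by $C$, and put $\beta=x^\T Bx-\av B$.
\begin{itemize}
\item[(a)] If $\|y\|_\infty\le C$ and $|y|^2\le n^{1-c}$, then $y\cdot x$ is negligible. If $\max_i(B^2)_{ii}\le n^{1-c}$, then $\beta$ is negligible.
\item[(b)] $n\|\E\beta xx^\T\|\le C(\rho+\|B\|/n)$ and $\E\beta^2+n\|\E\beta^2xx^\T\|\le C(\rho+\av{B^2}/n)$.
\item[(c)] $\E(y\cdot x)^2(y'\cdot x)^2\le Cn^{-1}|y|^2(n^{-1}|y'|^2+\rho\|y'\|_\infty^2)$.
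\item[(d)] $\E\varphi((y\cdot x)^2)\le C(n^{-2}|y|^4+n^{-1}\rho\|y\|_\alpha^\alpha)$.
\end{itemize}
\end{lem}

\begin{proof}
Since $\E\beta=O(\rho)$, we may replace $\beta$ by
\[
\beta-\E\beta=\sum_i\bigl(B_{ii}(x_i^2-s_i)+2x_iz_i\bigr),\qquad z_i=\sum_{l<i}B_{il}x_l .
\]

(a) The first claim is Lemma \ref{lem:mart} for the increments $y_ix_i$. It shows that each $z_i$ is negligible, and hence so is each summand above. Their predictable variation is at most $C\rho+Cn^{-1}|z|^2$. The vector $z$ equals $\sum_lx_lb_l$ with deterministic $b_l$ and $|b_l|^2\le n^{1-c}$. For fixed $m\ge2$, Rosenthal's inequality in Hilbert space gives
\[
\E|z|^m\le C_m\Bigl(\sum_ls_l|b_l|^2\Bigr)^{m/2}+C_m\sum_l\E|x_l|^m|b_l|^m\le C_m'n^{(1-c)m/2}.
\]
So $|z|^2\le n^{1-c/2}$ outside an event of probability $n^{-A}$, and Lemma \ref{lem:mart} applies again.

(b) The bounds on $\E\beta^2$ and on $\E\beta xx^\T=2\Omega B\Omega+\diag(\kappa_iB_{ii})$ follow from \eqref{eq:cov}. Separating the terms of $\beta$ that contain $x_i$ gives
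\[
\E\beta^2x_i^2\le Cn^{-1}\bigl(\rho+\av{B^2}/n\bigr)+C\bigl(1+(B^2)_{ii}/n\bigr)\E x_i^4 .
\]
This suffices for the diagonal, since $(B^2)_{ii}\le Cn$. Put $t_i=\E x_i^3$ and $v_i=\Var x_i^2$. For $i\ne l$, expanding $\beta^2$ gives
\[
\E\beta^2x_ix_l=(2B_{ii}B_{ll}+4B_{il}^2)t_it_l+4B_{il}(B_{ii}v_is_l+B_{ll}v_ls_i)
+8s_is_l\sum_{m\ne i,l}s_mB_{im}B_{ml}.
\]
As $t_i^2\le s_i\E x_i^4$, the first two terms are $O(\rho/n^2)$. They contribute $O(\rho/n)$ to the norm. The last term is the off-diagonal part of $8\Omega B_0\Omega B_0\Omega$, where $B_0$ is the off-diagonal part of $B$. Its norm is at most $C\|B\|^2/n^3\le C\av{B^2}/n^2$.

(c) The left side equals $(y^\T\Omega y)(y'^\T\Omega y')+2(y^\T\Omega y')^2+\sum_i\kappa_iy_i^2y_i'^2$.

(d) Split $(y\cdot x)^2$ into $\sum_iy_i^2(x_i^2-s_i)$ and a remainder, whose second moment is $O(n^{-2}|y|^4)$. For the first part use $\varphi(t)\le|t|^{\alpha/2}$ and the von Bahr--Esseen inequality $\E|\sum Z_i|^q\le2\sum\E|Z_i|^q$, valid for independent centred $Z_i$ and $1\le q\le2$.
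\end{proof}

\subsection{The stopped process}

Fix an even integer $g>40/\epsilon$, and put
\[
h=\frac sn,\quad b=1-\Delta,\quad \Delta_k=1-\frac{bk}n,\quad
\gamma=\rho+\frac1{n\Delta},\quad \ell=n^{2/g},\quad L_j=(\log n)^{3^j}.
\]
In this section $j$ is an exponent. For large $n$ the hypotheses give
\begin{equation}\label{eq:sums}
\sqrt\gamma\le\ell^{-20}\Delta,\qquad \gamma\le n^{-\epsilon}\theta\Delta,\qquad
\frac1n\sum_{k<n}\frac1{\Delta_k}\le C\log n,\qquad
\frac1n\sum_{k<n}\frac1{\Delta_k^2}\le\frac1\Delta .
\end{equation}
Let $\mathcal W$ consist of the coordinate vectors and the $w_m$. Let $\mathcal U$ consist of the coordinate vectors and the $\theta^{-1/2}w_m$.

We construct invertible matrices $H_k$, starting from $H_0=P^{-1}$. Write
\[
G_k=H_k^{-1},\qquad e_k=s(1+\av{G_k})-1,\qquad f_k=s^2\Delta_k\av{G_k^2}-b .
\]
Call the time $k$ \emph{good} if the following hold:
\begin{itemize}
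\item[(G1)] $\Delta_k|e_k|\le\ell^2\gamma$;
\item[(G2)] $\Delta_k|G_kw|^2\le|Pw|^2+1$ for $w\in\mathcal W$;
\item[(G3)] $\Delta_k|f_k|\le\ell^2\sqrt\gamma$;
\item[(G4)] $|\av{G_k^j}|\le L_j\Delta_k^{3-2j}$ for $3\le j\le g$;
\item[(G5)] $|u^\T(G_k-P)u'|\le\eta$ for $u,u'\in\mathcal U$.
\end{itemize}
Time $0$ is good, with $|e_0|\le\rho$ and $f_0=0$. We stop all processes at the first time that is not good.

Let $k<n$ be good. From now on $\E$ and $\Var$ are conditional on the first $k$ columns. Abbreviate
\[
x=x_{k+1},\qquad D=\Delta_k,\qquad N=nD^3,\qquad \delta=\sqrt\gamma/D .
\]
Then
\[
\rho+N^{-1}\le\delta^2\le\ell^{-40},\qquad |e_k|\le\ell^2\delta^2D,\qquad
|f_k|\le\ell^2\delta,\qquad \Delta_{k+1}=D(1+O(\delta^2)).
\]
By (G4), $\|G_k\|\le(L_gN)^{1/g}D^{-2}$, so $h\|G_k\|\le\ell\delta^2D$. Thus $G:=(H_k-h)^{-1}$ exists and has the same inertia as $G_k$. Moreover $G_k=G(1+hG)^{-1}$, so (G2), (G4) and (G5) hold for $G$ up to a constant factor. For (G5) this uses $h|G_ku||Gu'|\le C/(n\theta\Delta)=o(1)$.

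Put $m_i=\av{G^i}$, $\bar m_i=\av{|G|^i}$, $q_i=x^\T G^ix$ and $\bar q_i=x^\T|G|^ix$. Absorbing logarithms into $\ell$, we have
\begin{gather}
s(1+m_1)=1+e_k+O(\delta^2D),\qquad s^2Dm_2=b+f_k+O(\ell\delta^2),\qquad \|G\|\le\ell D^{-2},\label{eq:basic1}\\
\|G\|^i\le\ell^2ND^{-2i}\quad(0\le i\le g+1),\qquad
\bar m_i\le\ell D^{3-2i}\quad(2\le i\le g+1).\label{eq:basic2}
\end{gather}
For odd $i<g$ the last bound uses $\bar m_i^2\le m_{i-1}m_{i+1}$. For $i=g+1$ it uses $\bar m_{g+1}\le2\|G_k\|m_g$.

The matrices $G$ and $DG^2$ have bounded entries, and their rows have squared length at most $C\ell^2D^{-3}\le C\ell^2\delta^2n$. By Lemma \ref{lem:column}(a), the variables
\[
\beta_1=q_1-m_1,\qquad \beta_2=D(q_2-m_2)
\]
are negligible. Let $\chi=\mathbf 1(|\beta_1|\le\tau/4,\ |\beta_2|\le1)$, and define
\[
H_{k+1}=H_k-h+\chi xx^\T .
\]
When $\chi=1$ we have $1+q_1\ge\tau/4$ and $q_2\le C/D$. In that case $\det(H_k-h+txx^\T)=(1+tq_1)\det(H_k-h)$ does not vanish for $t\in[0,1]$. So $H_{k+1}$ is always invertible, with the same inertia as $H_k$, and
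\[
G_{k+1}=G-aGxx^\T G,\qquad\text{where $a=(1+q_1)^{-1}$ if $\chi=1$, and $a=0$ otherwise.}
\]

Outside an event of probability $n^{-A}$ we have $a=(1+m_1)^{-1}-(1+m_1)^{-2}\beta_1+O(\beta_1^2)$. All variables here are bounded by a fixed power of $n$. Hence Lemma \ref{lem:column}(b) gives
\begin{equation}\label{eq:E1}
n\E\,axx^\T=(1+m_1)^{-1}+O(\ell\delta^2D)=s+O(\ell^2\delta^2D).
\end{equation}
The same lemma gives $\E\beta_i^2+n\|\E\beta_i^2xx^\T\|\le C\ell\delta^2$ for $i=1,2$. Since $|\beta_i|\le\delta+\beta_i^2/\delta$, we deduce
\begin{equation}\label{eq:E2}
n\E\,Fxx^\T=O(\ell\delta)\qquad\text{whenever }|F|\le C(|\beta_1|+|\beta_2|+\delta).
\end{equation}
This applies to $F=a^2Dq_2-s^2Dm_2$ and to $F=|a^2-s^2|Dq_2$.

\subsection{Propagation of the bounds}

We show that each of (G1)--(G5) holds up to and including the stopping time, with probability $1-o(1)$. Besides Lemma \ref{lem:mart} we use Chow's inequality \cite{Chow}: for a martingale with $\mathsf M_0=0$ and deterministic $0<c_1\le c_2\le\cdots$,
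\begin{equation}\label{eq:chow}
\PP\bigl(\exists k:|\mathsf M_k|\ge c_k\bigr)\le\sum_kc_k^{-2}\|\mathsf M_k-\mathsf M_{k-1}\|_{L^2}^2 .
\end{equation}
Sums over $k$ are estimated by \eqref{eq:sums}.

\medskip\noindent\emph{Step 1: (G1).}
We have $n(e_{k+1}-e_k)=s(-aq_2+sm_2+O(\bar m_3/n))$, where the error does not depend on $x$. By \eqref{eq:basic1} and \eqref{eq:E1},
\[
n\E(e_{k+1}-e_k)=sm_2\bigl(s-(1+m_1)^{-1}\bigr)+O(\ell\delta^2)=be_k/D+O(\ell\delta^2).
\]
Since $\Delta_{k+1}-\Delta_k=-b/n$, the linear term cancels in the increment of $\Delta_ke_k$. That increment has mean $O(\ell\gamma/(nD))$. Its variance is at most
\[
Cn^{-2}\Var(aDq_2)\le Cn^{-2}\E(\beta_1^2+\beta_2^2)\le C\ell\gamma/(nD)^2 .
\]
The means sum to $O(\ell\gamma\log n)$ and the variances to $O(\ell\gamma^2)$. Now \eqref{eq:chow} gives (G1).

\medskip\noindent\emph{Step 2: (G2).}
Let $w\in\mathcal W$, $y=Gw$ and $y'=DGy$. By (G2) and (G5),
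\[
\|y\|_\infty+\|y'\|_\infty\le C,\qquad |y|^2\le C/D,\qquad |y'|\le\ell|y|/D .
\]
In particular $|y|^2+|y'|^2\le C\ell^2\delta^2n$. Expanding both $G_{k+1}$ and $G_k$ around $G$, we find
\[
D\bigl(|G_{k+1}w|^2-|G_kw|^2\bigr)
=-2a(y\cdot x)(y'\cdot x)+2h\,y\cdot y'+a^2Dq_2(y\cdot x)^2+O(\ell^2\delta^2|y|^2/n).
\]
Let $Y^w$ be the increment of $\Delta_k|G_kw|^2$. It is negligible by Lemma \ref{lem:column}(a). By \eqref{eq:basic1}, \eqref{eq:E1}, \eqref{eq:E2} and Lemma \ref{lem:column}(c),
\begin{equation}\label{eq:Yw}
n\E Y^w=\bigl(f_k+O(\ell\delta)\bigr)|y|^2,\qquad \E(Y^w)^2\le\frac{C\ell^2\delta^2}{nD}.
\end{equation}
The sum over $k$ of $|\E Y^w|+\E(Y^w)^2$ is $O(\ell^{-18}\log n)$. Lemma \ref{lem:mart} and a union bound over $w$ give (G2).

\medskip\noindent\emph{Step 3: (G3).}
We have $f_{k+1}-f_k=s^2n^{-1}\sum_iY^{\eb_i}$. By \eqref{eq:Yw} and \eqref{eq:basic1}, the increment of $\Delta_kf_k$ has mean
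\[
\frac1n\Bigl[\bigl(f_k+O(\ell\delta)\bigr)\bigl(b+f_k+O(\ell\delta^2)\bigr)-bf_k\Bigr]
=O\Bigl(\frac{\ell\sqrt\gamma}{nD}\Bigr),
\]
and variance $O(\ell^2\gamma/(nD))$. These sum to $O(\ell\sqrt\gamma\log n)$ and $O(\ell^2\gamma\log n)$. So \eqref{eq:chow} gives (G3).

\medskip\noindent\emph{Step 4: (G4).}
Let $3\le j\le g$. Expanding the traces gives
\begin{equation}\label{eq:trace}
\Tr G_{k+1}^j-\Tr G_k^j=jsm_{j+1}+O(\bar m_{j+2}/n)
+\sum_{l=1}^j\frac jl(-a)^l\sum_{\substack{i_1+\dots+i_l=j+l\\ i_1,\dots,i_l\ge2}}q_{i_1}\cdots q_{i_l}.
\end{equation}
The error does not depend on $x$, and $\bar m_{j+2}/n\le\ell^2\delta^2\bar m_j/D$. For every vector $v$ the sequence $v^\T|G|^iv$ is log-convex in $i$, and so is $\bar m_i$. In particular, when $\chi=1$,
\begin{equation}\label{eq:logconvex}
|q_{i_1}\cdots q_{i_l}|\le q_2^{l-1}\bar q_{j+2-l}\le CD^{1-l}\bar q_{j+2-l}.
\end{equation}

We first compute the mean of \eqref{eq:trace}. By \eqref{eq:E1}, the term $l=1$ cancels $jsm_{j+1}$ up to $O(\ell^3\delta^2D^{2-2j})$.

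For $l=2$, let $i+i'=j+2$. By \eqref{eq:E2} and $|q_iq_{i'}|\le q_2\bar q_j$, replacing $a^2$ by $s^2$ in $\E a^2q_iq_{i'}$ costs $O(\ell\delta\bar m_j/D)$. By \eqref{eq:cov}, H\"older's inequality for traces and log-convexity,
\[
|\E q_iq_{i'}-m_im_{i'}|\le C\rho\,m_2\bar m_j+\frac Cn\bar m_{j+2}
+\frac{C\rho}n\sum_{t}(G^2)_{tt}(|G|^j)_{tt}\le\frac{C\ell^2\delta^2\bar m_j}D .
\]
The pairs $(2,j)$ and $(j,2)$ give the main term $js^2m_2m_j$. For the other pairs, $|m_im_{i'}|\le CL_{j-1}^2D^{2-2j}$.

For $l\ge3$ we use \eqref{eq:logconvex}. If $2\le i\le j-1$, then (G4) and the Cauchy--Schwarz inequality give $\bar m_i\le C(L_{j-1}L_j)^{1/2}D^{3-2i}$. So these terms have mean $O((L_{j-1}L_j)^{1/2}D^{3-2j})$.

Since $L_{j-1}=L_j^{1/3}$, we conclude from \eqref{eq:basic1} that
\[
n\E\bigl(\av{G_{k+1}^j}-\av{G_k^j}\bigr)=jb\av{G_k^j}/D+O(L_j^{2/3}D^{2-2j}).
\]
The linear term cancels in the increment of $Z_k=\Delta_k^j\av{G_k^j}$, which therefore has mean $O(L_j^{2/3}D^{2-j}/n)$. Up to time $k$ these means sum to $O(L_j^{2/3}\Delta_k^{3-j}\log n)$.

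We turn to the variance. For $2\le i\le g+1$, \eqref{eq:cov}, \eqref{eq:basic2} and (G2) give
\[
\E\bar q_i^2\le C\Bigl(\bar m_i^2+\frac{\|G\|^i\bar m_i}n+\rho\,\bar m_i\frac{\|G\|^{i-2}}D\Bigr)
\le C\ell^3N\delta^2D^{6-4i}.
\]
Together with \eqref{eq:logconvex}, this yields $\Var Z_{k+1}\le C\ell^3\delta^2D^{6-2j}/(nD)$. Apply \eqref{eq:chow} with $c_k=\Delta_k^{3-j}$. Outside an event of probability $O(\ell^{-37}\log n)$,
\[
|Z_k|\le C+(CL_j^{2/3}\log n+1)\Delta_k^{3-j}\le L_j\Delta_k^{3-j}.
\]
This is (G4).

\medskip\noindent\emph{Step 5: (G5).}
Let $u,u'\in\mathcal U$, $y=Gu$ and $y'=Gu'$. Then $|y|^2+|y'|^2\le C/(\theta D)$. The increment of $u^\T G_ku'$ is
\[
Y=-a(y\cdot x)(y'\cdot x)+h\,y\cdot y'+O\bigl(h^2\|G\||y||y'|\bigr).
\]
By \eqref{eq:E1}, $|\E Y|\le C\ell^2\gamma/(n\theta D^2)$. By (G2) and (G5), the vector $y-Pu$ has bounded coordinates and squared length at most $C/(\theta D)\le Cn^{1-\epsilon}$. Hence $\|y\|_\alpha^\alpha\le C\|Pu\|_\alpha^\alpha+C/(\theta D)$, and likewise for $y'$. Lemma \ref{lem:column}(d) and the hypothesis on $\theta$ now give
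\[
\sum_k\bigl(|\E Y|+\E\varphi(Y)\bigr)\le
C\Bigl(\frac{\ell^2\gamma}{\theta\Delta}+\frac1{n\theta^2\Delta}
+\rho\max_{u\in\mathcal U}\|Pu\|_\alpha^\alpha+\frac{\rho\log n}\theta\Bigr)\le n^{-\epsilon/2}.
\]

It remains to bound the individual increments. By Lemma \ref{lem:column}(a), $(y-Pu)\cdot x$ is negligible, and so is $Pu\cdot x$ when $u$ is a coordinate vector. For the at most $r$ other vectors $u$, Lemma \ref{lem:column}(d) gives $\sum_k\E\varphi((Pu\cdot x_k)^2)\to0$. Hence $\max_k|Pu\cdot x_k|\to0$ in probability.

Thus, for any fixed $\eta'>0$, with probability $1-o(1)$ we have $|Y|\le\eta'$ for all $k,u,u'$ simultaneously. Lemma \ref{lem:mart} and a union bound over the $O(n^2)$ pairs give (G5).

\medskip
We have shown that, with probability $1-o(1)$, every time $k\le n$ is good. Since $\beta_1$ and $\beta_2$ are negligible, we may also assume that $\chi=1$ at every step. Then $H_n=H$ has the same inertia as $P$. Conditions (G2) and (G5) at time $n$ give the required estimates. \qed

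\end{document}
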